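# Sharp calibration sizes for the learning-rate posterior in Generalised Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Liu and Nicholls (2025) use $J$ held-out observations to form a posterior for the learning rate of a Gibbs posterior trained on $n$ observations. They show that it is asymptotically normal when $n$ is fixed and $J\to\infty$. We let $n$ and $J$ grow at arbitrary relative rates and find the calibration size at which this conclusion starts to hold. When the optimal learning rate is small the transition is sharp: below an explicit threshold the posterior is asymptotically the prior, and above it the posterior is normal. We also treat boundary optima and joint calibration of loss hyperparameters. In regular models the required size is of order $\log n$ or $n$ under nondegenerate misspecification, and typically $n\log n$ or $n^{3/2}$ under correct specification. In a correct linear model with $d=o(n)$ coefficients, a split in fixed proportions identifies the learning rate if and only if $d/\sqrt n\to\infty$.

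**MSC:** Primary 62F15; secondary 62C10.

**Keywords:** Generalised Bayesian inference, Learning rate, Bernstein–von Mises theorem, Data splitting, Posterior predictive.

## 1 Introduction

Generalised Bayesian Inference (GBI, Bissiri et al., 2016) updates a prior $\pi$ for a parameter $\phi$ using a loss evaluated on training data $\mathbf x=(x_1,\dots,x_n)$,
$$\pi_s(\phi|\mathbf x)\propto \exp\{-\eta\,\ell_\beta(\phi;\mathbf x)\}\,\pi(\phi),\qquad s=(\eta,\beta).$$
Here $\eta$ is the learning rate and $\beta$ indexes the loss. An observation model $p(y|\phi)$ gives the predictive density $p_s(y|\mathbf x)=\int p(y|\phi)\pi_s(\phi|\mathbf x)\,d\phi$. Lee et al. (2025) learn $s$ from calibration data $y_1,\dots,y_J$ by means of the *product posterior*
$$\Pi(ds)\propto \rho(s)\prod_{j=1}^J p_s(y_j|\mathbf x)\,ds. \tag{1}$$

Their Theorem 2 says that $\Pi$ is asymptotically normal when the predictive risk has a unique, nondegenerate, interior minimiser. Their Theorem 3 gives a Gamma limit at a boundary minimiser. Both keep $\mathbf x$ fixed. In applications the two samples come from splitting one data set, so $n$ and $J$ are large together. This matters because $p_s(y|\mathbf x)$ becomes insensitive to $\eta$ as $n$ grows.

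We extend both limits to growing training samples and determine how large $J$ must be. Our main result, Theorem 1, shows that when the optimal rate $\tilde\eta$ is small, the normal limit starts at
$$J^*=\frac{a\log(1/\tilde\eta)}{\Delta_n}.$$
In this formula $\Delta_n$ is the reduction in risk relative to plug-in prediction, and $\rho(\eta)$ behaves like $\eta^{a-1}$ near zero. Below this size the calibration data leave the prior unchanged. We verify our smoothness conditions for regular parametric models. For correctly specified models we also prove that the risk has a unique nondegenerate minimiser, which Lee et al. assume.

Section 2 gives the general results. Section 3 applies them to regular models and Section 4 to regression with a growing number of parameters. Proofs are in the appendices.

## 2 Inference for the learning rate with a growing training sample

Take $\beta$ fixed until Theorem 2. We condition on a sequence of training sets indexed by $n$. The calibration data are iid copies of $Y\sim p^*$, and the model and $p^*$ may depend on $n$. Limits are taken as $n\to\infty$, possibly along a subsequence, and $J=J_n\ge1$ is any sequence. For probability measures, $\mu\approx\nu$ means that the total variation distance $\|\mu-\nu\|$ tends to zero in probability.

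The predictive typically varies with $\eta$ through
$$u=\frac1{m\eta}$$
for some scale $m=m_n\to\infty$. We will have $m=n$ in Section 3 and $m=n/d$ in Section 4. The value $u=0$ gives the plug-in predictive $p_\infty(y|\mathbf x)$. Put
$$f_n(y,u)=\log\frac{p_\infty(y|\mathbf x)}{p_\eta(y|\mathbf x)},\qquad l(u)=\sum_{j=1}^Jf_n(y_j,u),\qquad R_n(u)=\mathbb E f_n(Y,u).$$
Up to terms free of $\eta$, these last two functions are the product loss and the product risk of Lee et al.

Let $\tilde u$ minimise $R_n$ and $\bar u$ minimise $l$, with corresponding rates $\tilde\eta$ and $\bar\eta$. Define
$$\Delta_n=-R_n(\tilde u),\qquad \gamma_n=R_n'(0).$$
When $\tilde\eta<\infty$, let $H_n$ be the second derivative of the risk with respect to $\eta$ at $\tilde\eta$. The normal approximation of Lee et al. is
$$\mathcal N=N\{\bar\eta,(JH_n)^{-1}\}.$$

### 2.1 A simple example

In the running example of Lee et al., $p^*=N(\mu^*,1)$, the model is $N(\phi,\sigma^2)$, the prior is $N(0,1)$ and the loss is the negative log-likelihood. Take $m=n$ and $w=\sigma^2u/(1+\sigma^2u)$. The predictive is $N\{(1-w)\bar x,\sigma^2+w\}$, so up to a constant
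$$R_n=\tfrac12\log(\sigma^2+w)+\frac{1+\{\mu^*-(1-w)\bar x\}^2}{2(\sigma^2+w)}.$$
In the limit $\bar x\to\mu^*$, the derivative in $w$ has the sign of
$$\sigma^2-1+(1+2\sigma^2\mu^{*2})w+\mu^{*2}w^2.$$
This is strictly increasing on $[0,1]$ and positive at $w=1$. The limiting risk therefore has one minimiser, which is interior exactly when $\sigma^2<1$. When $\sigma^2=1$ we have $\gamma_n=-\bar x(\bar x-\mu^*)-(\bar x-\mu^*)^2/2$.

The results below give the following orders for the calibration size at which $\Pi$ leaves the prior.

| Case | Optimal rate $\tilde\eta$ | Calibration size | Limit at larger $J$ |
|---|---|---|---|
| $\sigma^2<1$ | order $n^{-1}$ | $\log n$ | normal |
| $\sigma^2>1$ | $\infty$ | $n$ | inverse Gamma |
| $\sigma^2=1,\ \mu^*\ne0,\ \gamma_n<0$ | order $n^{-1/2}$ | $n\log n$ | normal |
| $\sigma^2=1,\ \mu^*\ne0,\ \gamma_n>0$ | $\infty$ | $n^{3/2}$ | inverse Gamma |
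| $\sigma^2=1,\ \mu^*=0$ | order $1$ | $n^2$ | normal |

The fixed-$n$ theorem gives the same kind of limit in the first, third and fifth rows, although the amounts of data needed to reach it are very different.

### 2.2 Related literature

Lee et al. (2025) obtain their limits from Miller (2021) and Bochkina and Green (2014). Other results for misspecified or generalised posteriors include the Bernstein–von Mises theorems of Kleijn and van der Vaart (2012) and Brunel (2026), and the contraction rates of Mildner (2026). Our problem differs from these in that the risk flattens on every compact set of learning rates, while its minimiser may move into a tail of the prior.

McLatchie et al. (2025) prove that power-posterior predictives approach the plug-in predictive as $n$ grows. Our thresholds separate the regime in which this makes (1) uninformative from the regime of Lee et al. Ray et al. (2026) find empirically that cross-validated rates vanish or diverge, and they study the resulting posterior for $\phi$. Shen et al. (2023) let two samples grow proportionally in the normalised power prior, which corresponds to the *pooled* posterior of Lee et al. We know of no earlier limit theory for the product posterior under joint growth.

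Several ingredients are borrowed. Lee et al. (Appendix H) expand the risk in powers of $1/(n\eta)$ in a normal model, and suggest that the optimum there is infinite with probability near one half. The general first-order expansion goes back to Lindley (1980) and Tierney and Kadane (1986); see Komaki (1996) for predictive densities. The logarithm in $J^*$ is a prior-mass penalty of the kind identified by Lindley (1957).

### 2.3 Asymptotic distribution of the learning rate

The first two assumptions are versions of Assumptions 3 and 4 of Lee et al. that are uniform in $n$ and allow a boundary minimiser.

**Assumption 1 (Uniform smoothness).** For some $u_1>0$, $f_n(y,\cdot)\in C^3[0,u_1]$ and $\sup_n\mathbb E\|f_n(Y,\cdot)\|_{C^3[0,u_1]}^3<\infty$.

**Assumption 2 (Limiting risk).**

(i) $R_n\to R$ uniformly on $[0,u_1]$. The function $R$ has a unique minimiser $u_*<u_1$, and either $R''(u_*)>0$ or $R'(u_*)>0$.

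(ii) For some $c>0$, we have $\inf_{u\ge u_1}R_n(u)\ge R(u_*)+c$ at large $n$, and for every sequence $J$,
$$\inf_{u\ge u_1}l(u)\ge J\{R(u_*)+c\}-O_p(1).$$

**Assumption 3 (Prior).** The probability density $\rho$ does not depend on $n$, and $\rho(\eta)\sim c_0\eta^{a-1}$ as $\eta\to0$ for some $a,c_0>0$.

The uniform and exponential priors used by Lee et al. have $a=1$.

#### 2.3.1 Regular asymptotics

**Theorem 1 (Sharp threshold for product concentration).** *Suppose Assumptions 1–3 hold and $\tilde\eta\to0$. Put $K_n=a\log(1/\tilde\eta)$ and $J^*=K_n/\Delta_n$, and fix $\epsilon\in(0,1)$.*

*(i) If $J\le(1-\epsilon)J^*$ then $\Pi\approx\rho$. If $J\ge(1+\epsilon)J^*$ then $\Pi\approx\mathcal N$.*

*(ii) Whenever $J\Delta_n\to\infty$, the loss minimiser is unique with probability tending to one, $\bar\eta/\tilde\eta\xrightarrow{p}1$, and*
$$\Pi\approx\frac{\rho+W\mathcal N}{1+W},\qquad W=\Big(\frac{2\pi}{JH_n}\Big)^{1/2}\rho(\bar\eta)\,e^{-l(\bar u)}. \tag{2}$$

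*(iii) Let $v_n^2=\operatorname{Var}f_n(Y,\tilde u)$ and suppose $\liminf v_n^2/\Delta_n>0$. Put*
$$P_n=\Phi\Big(\frac{J\Delta_n-K_n}{\sqrt J\,v_n}\Big),$$
*where $\Phi$ is the standard normal distribution function. For every sequence $J$ and every sufficiently small $\delta>0$,*
$$\Pr(\|\Pi-\mathcal N\|<\delta)=P_n+o(1),\qquad \Pr(\|\Pi-\rho\|<\delta)=1-P_n+o(1).$$

In (iii) the first event is taken to fail if $\mathcal N$ is undefined. The proof is in Appendix A.2.

Part (iii) shows that the posterior does not move gradually from the prior to its normal limit. At any given calibration size it is, with high probability, close to one of the two. For $1/\Delta_n\ll J\le(1-\epsilon)J^*$, the loss minimiser already estimates $\tilde\eta$ with vanishing relative error while the posterior is still the prior.

A sharp threshold also holds when $\beta$ is learned. Let $\beta$ range over a compact box $B$, with an independent, continuous, positive prior density $\rho_B$. Define $f_n(y,u,\beta)=\log\{p_{(\infty,\beta_0)}(y|\mathbf x)/p_s(y|\mathbf x)\}$ for a fixed $\beta_0$, and define $l$ and $R_n$ accordingly.

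**Theorem 2 (Joint calibration).** *Suppose Assumptions 1–3 hold with $[0,u_1]\times B$ in place of $[0,u_1]$, and that the minimiser of $R$ is interior with positive definite Hessian. Put $\Delta=\min_\beta R(0,\beta)-\min R$.*

*(i) If $J\le(1-\epsilon)a\log m/\Delta$ then $\Pi\approx\rho\otimes\Pi_B$, where $\Pi_B(d\beta)\propto\rho_B(\beta)e^{-l(0,\beta)}d\beta$.*

*(ii) If $J\ge(1+\epsilon)a\log m/\Delta$ then $\Pi\approx N\{\bar s,(JH_n)^{-1}\}$, where $\bar s$ minimises the loss and $H_n$ is the Hessian in $s$ of the risk at its minimiser.*

The proof is in Appendix A.3.

#### 2.3.2 Non-regular asymptotics

We return to fixed $\beta$ and consider optima at or near $u=0$. The transition is now gradual.

**Theorem 3 (Boundary optimum).** *Suppose Assumptions 1–3 hold, $\tilde\eta=\infty$ and $m\gamma_n\to\infty$. Put $J^*=m/\gamma_n$ and $\lambda=J/J^*$.*

*(i) If $\lambda$ is bounded then $\Pi\approx\rho_\lambda$, where $\rho_\lambda(\eta)\propto\rho(\eta)e^{-\lambda/\eta}$. In particular, $\Pi\approx\rho$ if $\lambda\to0$.*

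*(ii) If $\lambda\to\infty$ and $\rho(\eta)\sim c_\infty\eta^{-\alpha-1}$ as $\eta\to\infty$, with $\alpha,c_\infty>0$, then $\Pi\approx\operatorname{IG}(\alpha,\lambda)$.*

Part (ii) is the inverse Gamma limit in Section 2.3.4 of Lee et al.

**Theorem 4 (Optimum close to the boundary).** *Suppose Assumptions 1–3 hold, $u_*=0$ and $m\gamma_n\to g\in\mathbb R$. Then $h=R''(0)>0$, and the following hold.*

*(i) If $J/m^2\to\kappa<\infty$ then $\Pi$ is asymptotically equal, in the sense of $\approx$, to the law with density proportional to*
$$\rho(\eta)\exp\Big\{-\kappa\Big(\frac g\eta+\frac h{2\eta^2}\Big)-\frac{\sqrt\kappa\,\xi}{\eta}\Big\},\qquad \xi=\frac{l'(0)-J\gamma_n}{\sqrt J}=O_p(1).$$
*Thus $\Pi$ does not concentrate, and $\Pi\approx\rho$ if $\kappa=0$.*

*(ii) If $g<0$ then $\tilde\eta\to h/|g|$. If also $J/m^2\to\infty$ and $\rho$ is continuous and positive at $h/|g|$, then $\bar\eta\xrightarrow{p}h/|g|$ and $\Pi\approx\mathcal N$.*

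Both proofs are in Appendix A.4. If $u_*>0$, or if $u_*=0$ and $m\gamma_n\to-\infty$, then $\tilde\eta\to0$. Every sequence satisfying Assumptions 1–3 therefore has a subsequence on which Theorem 1, 3 or 4 identifies the required calibration size.

## 3 Regular parametric models

Now let the model be fixed, with $\phi\in\Omega_\phi\subseteq\mathbb R^d$. Let the training data be iid from $p^*$ and independent of the calibration data. Take $\ell_\beta(\phi;\mathbf x)=\sum_i\ell_\beta(\phi;x_i)=nL_{n,\beta}(\phi)$ and $m=n$. The box $B$ may be a single point.

**Assumption 4 (Regular model).** There is a compact convex set $N_\phi\subset\Omega_\phi$ with the following properties.

(i) $L_\beta(\phi)=\mathbb E\ell_\beta(\phi;X)$ is finite everywhere. The loss is $C^\infty$ on $N_\phi\times B$, and the supremum of each derivative there is integrable. If $\beta$ is learned, the first three $\beta$-derivatives are bounded uniformly over all $(\phi,\beta,x)$.

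(ii) $L_\beta$ has a minimiser $\phi_\beta\in\operatorname{Int}N_\phi$ with positive definite Hessian. For each $\epsilon>0$, almost surely,
$$\liminf_n\inf_{\beta}\inf_{|\phi-\phi_\beta|\ge\epsilon}\{L_{n,\beta}(\phi)-L_\beta(\phi_\beta)\}>0.$$

(iii) The prior $\pi$ is proper, with a positive $C^\infty$ density on $N_\phi$.

(iv) $p(y|\cdot)$ is positive and $C^6$ on $N_\phi$. For some $\phi^\circ\in N_\phi$ we have $\mathbb EM(Y)^{27}<\infty$, where
$$M(y)=1+\max_{1\le k\le6}\sup_{N_\phi}\|\nabla^k\log p(y|\phi)\|+\log_+\frac{\int p(y|\phi)\pi(d\phi)}{p(y|\phi^\circ)}.$$

We have not optimised the number of moments. Let $q_{u,\beta}$ be the predictive under the measure proportional to $e^{-L_\beta/u}\pi$. At $u=0$ this means $p(\cdot|\phi_\beta)$, and at $u=\infty$ it is the prior predictive. Define
$$R(u,\beta)=\mathbb E\log\{q_{0,\beta_0}(Y)/q_{u,\beta}(Y)\}.$$
When $\beta$ is fixed we drop it and write $\phi_0$ for the minimiser of $L$.

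**Proposition 1 (Regular models).** *Under Assumption 4, for almost every training sequence and all large $n$, Assumption 1 holds for every $u_1$. Moreover $R$ is continuous on $[0,\infty]\times B$. Uniformly on this set, $R_n\to R$ and*
$$l=JR+o_p(J)+O_p(1). \tag{3}$$
*Hence Assumption 2 holds if $R$ has a unique minimiser, with $u_*<\infty$, at which the stated derivative condition is satisfied.*

**Corollary 1 (Misspecified models).** *Suppose Assumptions 3 and 4 hold with $\beta$ fixed, and put $\Delta=-\min R$. The following hold for almost every training sequence.*

*(i) Let $\Delta>0$. If $J\le(1-\epsilon)a\log n/\Delta$ then $\Pi\approx\rho$. If $J\ge(1+\epsilon)a\log n/\Delta$ then $\Pi(\eta>\delta)\xrightarrow{p}0$ for every $\delta>0$. In the latter case $\Pi\approx\mathcal N$ if $R$ has a unique minimiser $u_*<\infty$ and $R''(u_*)>0$.*

*(ii) If $0$ is the only minimiser of $R$ and $R'(0)>0$, then Theorem 3 applies with $J^*\sim n/R'(0)$.*

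For a correct model the condition on the risk can be proved. Put $S=\nabla^2L(\phi_0)$ and
$$b=S^{-1}\nabla\{\log\pi-\tfrac12\log\det\nabla^2L\}(\phi_0),\qquad \zeta(y)=\frac{\frac12\operatorname{tr}\{S^{-1}\nabla^2p(y|\phi_0)\}+b^\top\nabla p(y|\phi_0)}{p(y|\phi_0)}.$$
With $V=\operatorname{Var}\nabla\ell(\phi_0;X)$, define
$$h=\mathbb E\zeta(Y)^2,\qquad \nu=\mathbb E\{\zeta(Y)\nabla\log p(Y|\phi_0)\},\qquad \omega^2=\nu^\top S^{-1}VS^{-1}\nu.$$

**Assumption 5 (Correct model).** We have $p^*=p(\cdot|\phi_0)$, and $V$ is finite. The identity $\int p(y|\phi)\,dy=1$ may be differentiated four times under the integral at $\phi_0$. Finally, $h>0$ and $q_u\ne p^*$ for $0<u\le\infty$.

The last two conditions say that mixing over $\phi$ changes the distribution of the data.

**Proposition 2 (Correct models).** *Under Assumptions 4 and 5, with $\beta$ fixed, Assumption 2 holds almost surely with $u_*=0$, $R'(0)=0$ and $R''(0)=h$. Furthermore,*
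$$\sqrt n\,\gamma_n\xrightarrow{d}N(0,\omega^2).$$
*Assumptions 4 and 5 hold for the power posterior in any correctly specified, full, regular, minimal exponential family with unbounded sufficient statistic, provided the prior is proper and has a smooth positive density near $\phi_0$. In the natural parameterisation, $\nu=\nabla\log\pi(\phi_0)$.*

In these exponential families $\omega>0$ unless $\phi_0$ is a stationary point of the prior density.

**Corollary 2 (Calibration size in a correct model).** *Suppose Assumptions 3–5 hold and $\omega>0$, and put $Z_n=\sqrt n\gamma_n/\omega$. Up to events of vanishing probability, Theorem 1 applies when $Z_n<0$ and Theorem 3 applies when $Z_n>0$. The respective thresholds are*
$$J^*=\{1+o_p(1)\}\frac{ah\,n\log n}{\omega^2Z_n^2}\qquad\text{and}\qquad J^*=\frac{n^{3/2}}{\omega Z_n}.$$
*In particular, under the joint law of the two samples:*

*(i) if $J=o(n\log n)$, which includes every split in fixed proportions, then $\Pi\approx\rho$;*

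*(ii) if $J/(n\log n)\to r\in(0,\infty]$ then, for every sufficiently small $\delta>0$,*
$$\Pr(\tilde\eta<\infty,\ \|\Pi-\mathcal N\|<\delta)\to\Phi\Big(-\frac1\omega\sqrt{\frac{ah}r}\Big).$$

The proofs for this section are in Appendix B.

## 4 Regression with a growing number of parameters

Lee et al. note that in their applications the parameter dimension grows with the sample size. The next result measures how much this helps.

An observation consists of a covariate $z\sim N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ nonsingular, and a response $z^\top\phi^*+\varepsilon$. The error $\varepsilon$ is independent of $z$ and has a fixed law with mean zero, variance $\sigma_*^2>0$ and finite sixth moment. We fit the normal linear model with fixed variance $\sigma^2$, using the power posterior with a flat prior. Put $\theta=\sigma_*^2/\sigma^2$.

**Corollary 3 (Growing dimension).** *Suppose Assumption 3 holds, $d\to\infty$ and $d/n\to0$. The following hold in probability under the joint law of the two samples.*

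*(i) If $\theta>1$, Theorem 1 applies with $J^*\sim2a\log(n/d)/(\theta-1-\log\theta)$.*

*(ii) If $\theta<1$, Theorem 3 applies with $J^*\sim2n/\{d(1-\theta)\}$.*

*(iii) Let $\theta=1$. Then $\Pi\approx\rho$ if $Jd^2/n^2\to0$, and $\Pi$ does not concentrate if $Jd^2/n^2$ is bounded. If $Jd^2/n^2\to\infty$ and $\rho$ is continuous and positive at $1$, then $\bar\eta\xrightarrow{p}1$ and*
$$\Pi\approx N\Big(\bar\eta,\frac{2n^2}{Jd^2}\Big).$$

The proof is in Appendix C. With $J$ proportional to $n$, the posterior in (iii) concentrates at the Bayesian value $\eta=1$ exactly when $d/\sqrt n\to\infty$.

## 5 Discussion

Lee et al. (Appendix G) leave open the choice of split. Our results show that the calibration size needed depends on what tempering can achieve. If tempering improves prediction by a fixed amount, a logarithmic calibration sample is enough. In a correct model of fixed dimension with $\omega>0$, no split in fixed proportions is enough.

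The factor $K_n$ in Theorem 1 comes from fixing the prior on the scale of $\eta$. Suppose instead that $u=1/(m\eta)$ has a fixed, bounded prior density which is continuous and positive at $u_*$. The dominated convergence argument leading to (A.7) then applies on all of $[0,u_1]$, and $\Pi\approx\mathcal N$ as soon as $J\Delta_n\to\infty$.

Our results have some limitations. The posterior approximations hold in probability, whereas the fixed-$n$ normal limit is almost sure. Under misspecification in Section 3, normality still needs a unique nondegenerate minimiser of the limiting risk, although the threshold in Corollary 1(i) does not. Theorem 4 does not describe the case $g\ge0$ with $J/m^2\to\infty$. Theorem 2 does not cover joint learning of $(\eta,\beta)$ in a correct model. We have not treated semi-modular posteriors, where $\eta$ can change the limiting value of $\phi$.

## Appendix A: Proofs of Theorems 1–4

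Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $J$, and $n$ is large.

### A.1 Preliminary bounds

Write $l=JR_n+\sqrt J\,G$ on $[0,u_1]$. Assumption 1 gives $\mathbb EG^{(k)}(u)^2\le C$ for $k\le3$. Since $\sup|G^{(k)}|\le|G^{(k)}(0)|+\int_0^{u_1}|G^{(k+1)}|$ and $G(0)=0$,
$$\|G\|_{C^2}=O_p(1),\qquad |G(u)|\le O_p(1)\,u. \tag{A.1}$$

The functions $R_n$ are bounded in $C^3$, so they converge to $R$ in $C^2$. By Assumption 2, there is a neighbourhood of $u_*$ on which either $R_n''\ge c$, or $u_*=0$ and $R_n'\ge c$. Outside it, $R_n$ exceeds its minimum by at least $c$. Hence $\tilde u$ is unique, $\tilde u\to u_*$, and
$$R_n(u)-R_n(\tilde u)\ge c\{(u-\tilde u)^2+R_n'(\tilde u)\,u\},\qquad 0\le u\le u_1. \tag{A.2}$$
Here $R_n'(\tilde u)\ge0$, with equality if $\tilde u>0$. If $u_*=0$ and $R'(0)=0$, Taylor's theorem with $h=R''(0)$ gives
$$\tilde u=\{1+o(1)\}\frac{(-\gamma_n)_+}h,\qquad \Delta_n=\{1+o(1)\}\frac{(-\gamma_n)_+^2}{2h}. \tag{A.3}$$

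Put $t=\sqrt J\,\tilde u$. If $\tilde u>0$ then $|R_n'|\le C\tilde u$ on $[0,\tilde u]$. Together with (A.1) and (A.2), this gives
$$J\Delta_n\asymp t^2,\qquad |l(u)|\le O_p(t+t^2)\,u/\tilde u\quad(0\le u\le\tilde u). \tag{A.4}$$
For any $\tilde u\ge0$ and $u\le u_1$, we also have
$$-l(u)\le J\Delta_n-cJ(u-\tilde u)^2+O_p(1)\{t+\sqrt J|u-\tilde u|\}.$$
Maximising over $u$, and using Assumption 2(ii) beyond $u_1$, we obtain
$$\sup_{u\ge0}\{-l(u)\}\le J\Delta_n+O_p(1+t). \tag{A.5}$$

Let $\rho_u$ be the prior density of $u$. Assumption 3 gives $\rho_u(u)\sim c_0m^{-a}u^{-a-1}$ as $mu\to\infty$, and
$$\int_v^\infty\rho_u\le C(mv)^{-a}\qquad\text{for all }v>0. \tag{A.6}$$

### A.2 Proof of Theorem 1

Here $m\tilde u\to\infty$ and $e^{-K_n}=(m\tilde u)^{-a}$. Since $R_n'(\tilde u)=0$, we have $R''(u_*)>0$.

**Below the threshold.** Let $J\Delta_n\le(1-\epsilon)K_n$, so that $t^2\le CK_n$. Put $u_2=\tilde u/K_n^2$. By (A.4), $l\to0$ uniformly on $[0,u_2]$ in probability. By (A.5) and (A.6),
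$$\int_{u_2}^\infty(1+e^{-l})\rho_u\le CK_n^{2a}\exp\{-\epsilon K_n+O_p(\sqrt{K_n})\}\xrightarrow{p}0.$$
Thus $\int|e^{-l}-1|\rho_u\xrightarrow{p}0$, and so $\Pi\approx\rho$.

**The mixture.** Let $J\Delta_n\to\infty$. Then $t\to\infty$ and $J\to\infty$, so $l/J\to R$ in $C^2[0,u_1]$ in probability. With probability tending to one, $l''\ge cJ$ near $u_*$, the minimiser $\bar u$ is unique, and
$$l(u)-l(\bar u)\ge cJ\min\{(u-\bar u)^2,1\}\qquad(u\ge0).$$
Since $l'(\tilde u)=O_p(\sqrt J)$, we have $\bar u-\tilde u=O_p(J^{-1/2})$ and $l(\tilde u)-l(\bar u)=O_p(1)$. In particular $\bar u/\tilde u\xrightarrow{p}1$, and
$$\Lambda:=-l(\bar u)=J\Delta_n-\sqrt J\,G(\tilde u)+O_p(1)=J\Delta_n+O_p(t).$$

On $[\tilde u/2,u_1]$ substitute $z=\sqrt J(u-\bar u)$. The ratio $\rho_u(u)/\rho_u(\bar u)$ is bounded there. Locally uniformly in $z$, this ratio tends to one and $l(u)-l(\bar u)\to R''(u_*)z^2/2$, in probability. The growth bound supplies the dominating function $Ce^{-cz^2}$.

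The restriction of $e^{-l}\rho_u$ to this interval is therefore, after normalisation, asymptotically $N\{\bar u,(JR_n''(\tilde u))^{-1}\}$. Its mass is
$$\{1+o_p(1)\}\Big(\frac{2\pi}{JR_n''(\tilde u)}\Big)^{1/2}\rho_u(\bar u)e^{\Lambda}=\{1+o_p(1)\}W\asymp\frac{e^{\Lambda-K_n}}t. \tag{A.7}$$
The equality uses $H_n=R_n''(\tilde u)(\tilde u/\tilde\eta)^2$. Because $t\to\infty$, the map from $z$ to $\sqrt J\bar u(\eta/\bar\eta-1)$ converges in $C^1$ on compact sets to $z\mapsto-z$. By Scheffé's lemma, the corresponding law of $\eta$ is asymptotically $\mathcal N$.

Now put $u_2=\tilde u/t^3$. By (A.6), the prior mass of $(u_2,\infty)$ is at most $Ct^{3a}e^{-K_n}$. This is $o_p(W)$, since $\Lambda\ge ct^2$ with probability tending to one.

On $(u_2,\tilde u/2)\cup(u_1,\infty)$ we have $-l\le\Lambda-ct^2$, so these intervals contribute $o_p(W)$ to $\int e^{-l}\rho_u$. On $[0,u_2]$, (A.4) shows that $l\to0$ uniformly in probability. The unnormalised posterior therefore differs from $\rho+W\mathcal N$ by $o_p(1+W)$ in total variation. This proves (ii).

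**The weight.** By (A.7),
$$\log W=J\Delta_n-K_n-\sqrt J\,G(\tilde u)-\log t+O_p(1). \tag{A.8}$$
If $J\Delta_n\ge(1+\epsilon)K_n$, the right side is at least $ct^2-O_p(t)$. Hence $W\xrightarrow{p}\infty$, which completes (i).

For (iii), note that $\rho$ is a positive distance from the set of normal laws. Otherwise it would be a weak limit of normal laws, which is impossible for a density on $(0,\infty)$. The two events in (iii) are therefore disjoint for small $\delta$.

Assumption 1 gives $\mathbb E|f_n(Y,\tilde u)|^3\le C\tilde u^3$, so $\sqrt Jv_n\asymp t$. By passing to subsequences, we may assume that $t$ is bounded or that $t\to\infty$. If $t$ is bounded then $P_n\to0$, and $\Pi\approx\rho$ by (i).

If $t\to\infty$, Lyapunov's theorem gives $G(\tilde u)/v_n\xrightarrow{d}N(0,1)$. Divide (A.8) by $\sqrt Jv_n$; the last two terms become $o_p(1)$. Hence $\Pr(W>w)=P_n+o(1)$ for every fixed $w\in(0,\infty)$. Part (iii) now follows from (2). ∎

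### A.3 Proof of Theorem 2

The derivatives of $l/J$ up to order three are uniformly $O_p(1)$. Chebyshev's inequality on a finite grid then shows that $l/J\to R$ in $C^2([0,u_1]\times B)$ in probability when $J\to\infty$. For any sequence $J$ we consequently have, uniformly on this set,
$$l=JR+o_p(J)+O_p(1),\qquad |l(u,\beta)-l(0,\beta)|\le O_p(J)\,u.$$
Write $R_*=\min R$.

(i) Put $u_2=(\log m)^{-2}$. For $u\le u_2$ we have $l(u,\beta)-l(0,\beta)\to0$ uniformly in probability. Continuity of $R$ gives
$$\int\rho_Be^{-l(0,\beta)}d\beta\ge\exp\{-J(R_*+\Delta)-o_p(J)-O_p(1)\}.$$
By (A.6), the region $u>u_2$ has prior mass at most $Cm^{-a}(\log m)^{2a}$, which tends to zero. On this region $-l\le-JR_*+o_p(J)+O_p(1)$. Its contribution relative to the displayed integral is at most
$$\exp\{J\Delta-a\log m+o_p(\log m)\}\xrightarrow{p}0.$$

(ii) Choose a small fixed ball around the minimiser of $R$ on which $\nabla^2l\succeq cJI$ with probability tending to one. On this ball, $m^a\rho_u(u)\to c_0u^{-a-1}$ uniformly. Dominated convergence and a change of variables, as in Appendix A.2, show that the posterior restricted to the ball has the stated normal limit. The unnormalised mass of the ball is $m^{-a}\exp\{-JR_*+o_p(J)\}$.

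The region $u\le\delta$ has mass at most $\exp\{-J(R_*+\Delta-C\delta)+o_p(J)\}$. Since $a\log m\le J\Delta/(1+\epsilon)$, this is relatively negligible for small fixed $\delta$. The remaining region has prior mass at most $Cm^{-a}$, and $l\ge J(R_*+c)$ there with probability tending to one. It too is negligible. ∎

### A.4 Proofs of Theorems 3 and 4

Put $\tau=1/\eta=mu$. By (A.1), uniformly for bounded $\tau$,
$$l(\tau/m)=\frac{J\gamma_n}m\tau+\frac J{2m^2}\{R''(0)+o(1)\}\tau^2+\frac{\sqrt J}m\{G'(0)+o_p(1)\}\tau. \tag{A.9}$$

**Theorems 3(i) and 4(i).** In Theorem 3(i), $t=0$ and $J/m^2=\lambda/(m\gamma_n)\to0$. In Theorem 4, $R'(0)=0$, so $h>0$ by Assumption 2; in part (i), (A.3) then gives $t=O(1)$.

In both cases (A.5) shows that $\sup e^{-l}=O_p(1)$. The proposed exponential factors are also bounded by $O_p(1)$. By (A.9), they differ from $e^{-l}$ by $o_p(1)$ uniformly for bounded $\tau$. The prior is fixed and proper, so the unnormalised densities differ by $o_p(1)$ in $L^1$. Their integrals are bounded away from zero in probability, and both claims follow.

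**Theorem 3(ii).** Put $z=\lambda\tau=J\gamma_nu$, and note that $J\gamma_n^2=\lambda m\gamma_n\to\infty$. On $[0,u_1]$,
$$l=z+O\Big(\frac{z^2}{J\gamma_n^2}\Big)+O_p\Big(\frac z{\sqrt J\gamma_n}\Big).$$
By (A.1) and (A.2), also $l\ge cz$ there with probability tending to one.

The prior density of $\tau$ is asymptotic to $c_\infty\tau^{\alpha-1}$ at zero. Fix a small $\tau_0$. By dominated convergence, $\lambda^\alpha$ times the unnormalised density of $z$, restricted to $\tau\le\tau_0$, converges in $L^1$ to $c_\infty z^{\alpha-1}e^{-z}$.

For $\tau>\tau_0$ we have $l\ge c\lambda-O_p(1)$, using Assumption 2(ii) and $\lambda\le CJ$ beyond $u_1$. This range contributes $o_p(\lambda^{-\alpha})$. Hence $\lambda/\eta$ is asymptotically $\operatorname{Gamma}(\alpha,1)$ in total variation.

**Theorem 4(ii).** By (A.3), $m\tilde u\to|g|/h$. Thus $t\to\infty$ when $J/m^2\to\infty$, and the bounds on $\bar u$ and on the growth of $l$ in Appendix A.2 hold.

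For small fixed $\delta$, $\rho_u\asymp m$ on $|u/\tilde u-1|\le\delta$. The same dominated convergence argument gives the normal limit on this interval, with mass of order $e^\Lambda/t$. Its complement has mass at most $e^{\Lambda-ct^2}$. ∎

## Appendix B: Proofs for regular models

### B.1 Proof of Proposition 1

Fix a training sequence for which Assumption 4(ii) holds and $L_n\to L$ with all derivatives on $N_\phi\times B$. We also require $L_n(\phi)\to L(\phi)$ uniformly in $\beta$ for $\pi$-almost every $\phi$. By the strong law and Fubini's theorem, almost every sequence has these properties. Constants may depend on the sequence, but not on $n$, $y$ or $\beta$.

At large $n$, $L_{n,\beta}$ has a unique minimiser $\hat\phi$, which is smooth in $\beta$ with bounded derivatives. Put $D(\phi)=L_{n,\beta}(\phi)-L_{n,\beta}(\hat\phi)\ge0$. Its first three $\beta$-derivatives are bounded.

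Write $M=M(y)$ and $\psi(\phi)=p(y|\phi)/p(y|\hat\phi)$, so that $\int\psi\,d\pi\le e^{CM}$. Define
$$I_\psi(u)=(2\pi u)^{-d/2}\int\psi\,e^{-D/u}d\pi.$$
Then $p_s(y|\mathbf x)=p(y|\hat\phi)I_\psi/I_1$. We claim that
$$|f_n|\le CM,\qquad |\partial^jf_n|\le CM^{3j}\quad(j=1,2,3) \tag{B.1}$$
on $[0,\infty)\times B$, where $\partial^j$ is any derivative of order $j$ in $(u,\beta)$. The plug-in terms in $f_n$ and their derivatives are bounded by $CM$, so it suffices to treat $\log(I_\psi/I_1)$.

**The range $u\le M^{-2}$.** Use the Morse coordinates
$$w=Q(\phi)^{1/2}(\phi-\hat\phi),\qquad Q(\phi)=2\int_0^1(1-v)\nabla^2L_{n,\beta}\{\hat\phi+v(\phi-\hat\phi)\}\,dv,$$
in which $D=|w|^2/2$. By Assumption 4(ii) and the inverse function theorem, there is a fixed $c_1>0$ such that these coordinates map $\{D<2c_1\}$ diffeomorphically onto a ball. The inverse $\phi(w)$ has uniformly bounded derivatives in $(w,\beta)$.

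Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,c_1]$ and zero beyond $3c_1/2$. Put
$$F(w)=\chi(|w|^2/2)\,(\psi\pi)\{\phi(w)\}\,|\det\nabla\phi(w)|.$$
For $Z\sim N(0,I_d)$,
$$I_\psi(u)=\mathbb EF(\sqrt uZ)+(2\pi u)^{-d/2}\int\{1-\chi(D)\}\psi\,e^{-D/u}d\pi. \tag{B.2}$$

Derivatives of $F$ of order $k\le6$ in $(w,\beta)$ are bounded by $CM^ke^{CM|w|}$, and $F\ge ce^{-CM|w|}$ on a fixed ball. The heat equation gives
$$\partial_u^k\,\mathbb EF(\sqrt uZ)=2^{-k}\,\mathbb E(\nabla\!\cdot\!\nabla)^kF(\sqrt uZ).$$
Since $M\sqrt u\le1$, the first term in (B.2) lies between $c$ and $C$, and its derivatives of order $j\le3$ are at most $CM^{2j}$.

The second term is nonnegative. It and its derivatives up to order three are bounded by $CM^3e^{CM-c_1/(2u)}\le C$, and they vanish as $u\to0$. The same bounds hold for $I_1$. This proves (B.1) in this range, including smoothness at $u=0$.

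**The range $u>M^{-2}$.** By monotonicity in $u$ and the lower bound just proved,
$$cM^{-d}\le\int\psi e^{-D/u}d\pi\le e^{CM}.$$
The same holds with $\psi=1$, so $|f_n|\le CM$.

Let $\mu$ be the probability measure proportional to $\psi e^{-D/u}\pi$. Then $\int e^{D/u}d\mu\le e^{CM}$, and Markov's inequality gives $\int(D/u)^kd\mu\le CM^k$ for $k\le3$.

A derivative of $D/u$ of order $j$ is bounded by $CM^{2j}(1+D/u)$. A derivative of order $j$ of $\log\int p(y|\phi)e^{-D/u}d\pi$ is a signed sum of joint $\mu$-cumulants of such derivatives, with orders summing to $j$. It is therefore at most $CM^{3j}$. The same argument applies to $\log\int e^{-D/u}d\pi$. This proves (B.1), and Assumption 1 follows from $\mathbb EM^{27}<\infty$.

**Convergence.** Let $f$ be the analogue of $f_n$ with $L$ in place of $L_n$. Dominated convergence gives $f_n(y,\cdot)\to f(y,\cdot)$ at each $u>0$. By (B.1), the convergence is uniform on $[0,1]\times B$.

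It is also uniform on $[1,\infty]\times B$, by dominated convergence and the inequality $|e^{-D/u}-e^{-D'/u}|\le\min(1,|D-D'|)$ for $D,D'\ge0$ and $u\ge1$. The envelope $CM$ now gives $\mathbb E\sup|f_n-f|\to0$, so $R_n\to R$ uniformly.

Finally, $f(Y,\cdot)$ is an integrable random element of $C([0,\infty]\times B)$. The uniform law of large numbers gives (3) along subsequences with $J\to\infty$, and the envelope gives it along those with $J$ bounded. If the minimiser of $R$ is unique, compactness and (3) give Assumption 2(ii) for any $u_1>u_*$. ∎

### B.2 Proof of Corollary 1

The proof of Theorem 2(i) uses only (3), continuity of $R$ and the bound $|l(u)|\le O_p(J)u$. It therefore gives the first claim without any uniqueness assumption.

Above the threshold, choose a nontrivial compact interval in $(0,\infty)$ on which $R\le-(1-\epsilon/4)\Delta$. Its prior mass is at least $cn^{-a}$. By (3), its unnormalised posterior mass is at least $e^{cJ}$ with probability tending to one. The set $\{\eta>\delta\}$ has mass at most $e^{O_p(J/n)}$, which proves the second claim.

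The remaining statements follow from Proposition 1 and Theorems 1 and 3. In the interior case $K_n=a\log(n\tilde u)\sim a\log n$ and $\Delta_n\to\Delta$. ∎

### B.3 Proof of Proposition 2

The representation (B.2) also holds with $L$ in place of $L_n$. The first derivative of $q_u/q_0$ at zero is $\zeta$; this is the first-order Laplace formula for a posterior expectation (Lindley, 1980).

By (B.2), the second derivative is a linear combination of the ratios $\partial^kp(y|\phi_0)/p(y|\phi_0)$ for $1\le k\le4$, with coefficients free of $y$. There is no constant term, since $I_\psi/I_1=1$ when $\psi=1$. All these ratios have mean zero by Assumption 5. Hence $R'(0)=0$ and $R''(0)=\mathbb E\zeta^2=h$.

For $u>0$, $R(u)=\operatorname{KL}(p^*\|q_u)>0$. Proposition 1 now gives Assumption 2.

The same Laplace formula at finite $n$ gives
$$\gamma_n=-\tfrac12\operatorname{tr}\{S_n^{-1}\Psi_2(\hat\phi)\}-b_n^\top\Psi_1(\hat\phi),\qquad \Psi_k(\phi)=\mathbb E\frac{\nabla^kp(Y|\phi)}{p(Y|\phi)},$$
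where $S_n\to S$ and $b_n\to b$ are the sample versions of $S$ and $b$. For $k=1,2$, the function $\Psi_k$ is continuously differentiable by Assumption 4(iv). Assumption 5 gives $\Psi_k(\phi_0)=0$ and
$$\partial_i\Psi_k(\phi_0)=-\mathbb E\Big\{\frac{\nabla^kp(Y|\phi_0)}{p(Y|\phi_0)}\,\partial_i\log p(Y|\phi_0)\Big\}.$$
Thus $\gamma_n=\nu^\top(\hat\phi-\phi_0)+o(|\hat\phi-\phi_0|)$. Expanding $\nabla L_n(\hat\phi)=0$ gives $\sqrt n(\hat\phi-\phi_0)\xrightarrow{d}N(0,S^{-1}VS^{-1})$, and the limit for $\gamma_n$ follows.

Now let $p(y|\phi)=\exp\{\phi^\top T(y)-A(\phi)\}$, and take $N_\phi$ to be a small ball about $\phi_0$. Convexity gives Assumption 4(ii). The statistic $T$ has exponential moments near zero, which gives the integrability conditions and permits differentiation under the integral. The density ratio in $M$ has mean one, so $M$ has all moments.

The mixing measure defining $q_u$ has positive density near $\phi_0$. Hence $q_u(y)/p^*(y)\to\infty$ as $|T(y)|\to\infty$, and $q_u\ne p^*$. With $U=T-\nabla A(\phi_0)$,
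$$\zeta=\tfrac12U^\top S^{-1}U-\tfrac d2+b^\top U.$$
This is unbounded, so $h>0$. The third moments of $U$ are the third derivatives of $A$, which gives
$$\nu=\tfrac12\nabla\log\det\nabla^2A(\phi_0)+Sb=\nabla\log\pi(\phi_0).\qquad∎$$

### B.4 Proof of Corollary 2

Fix a training sequence for which Propositions 1 and 2 give Assumptions 1 and 2. By (A.3), Theorem 1 applies along the indices with $\gamma_n\le-n^{-2/3}$. Theorem 3 applies along those with $\gamma_n\ge n^{-2/3}$. Since $Z_n\xrightarrow{d}N(0,1)$, the probability that $n$ belongs to neither set tends to zero. Bounded convergence transfers the conditional conclusions to the joint law.

On $\{Z_n<0\}$, (A.3) gives
$$\Delta_n=\{1+o_p(1)\}\frac{\omega^2Z_n^2}{2hn},\qquad K_n=\frac a2\log n+O_p(1).$$
This yields the first threshold, and the second is $n/\gamma_n$. If $J=o(n\log n)$ then $J/J^*\xrightarrow{p}0$ in both cases, which proves (i).

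In (ii), $J/J^*=\{1+o_p(1)\}\,r\omega^2Z_n^2/(ah)$ on $\{Z_n<0\}$, with divergence if $r=\infty$. The limit law of $Z_n$ is continuous. By Theorem 1(i), the required probability therefore has the same limit as $\Pr\{Z_n<-\omega^{-1}\sqrt{ah/r}\}$. ∎

## Appendix C: Proof of Corollary 3

The predictive is invariant under invertible linear maps of the covariates, so take $\Sigma=I$. Let $X$ be the training design, $\boldsymbol\varepsilon$ the vector of training errors, and $\delta_n=(X^\top X)^{-1}X^\top\boldsymbol\varepsilon$ the least squares error.

The singular values of $X$ lie within $\sqrt d+v$ of $\sqrt n$ with probability at least $1-2e^{-v^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Given $\boldsymbol\varepsilon$, the vector $X^\top\boldsymbol\varepsilon$ is $N(0,|\boldsymbol\varepsilon|^2I_d)$. Hence, in probability,
$$\|X^\top X/n-I\|_{\rm op}\to0,\qquad (n/d)|\delta_n|^2\to\sigma_*^2.$$
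By passing to almost surely convergent subsequences, we may condition on training sets for which both limits hold.

Take $m=n/d$. For a new observation put $k=m\,z^\top(X^\top X)^{-1}z$ and $e=\varepsilon-z^\top\delta_n$. The predictive is normal with variance $\sigma^2(1+uk)$, and $e$ is its residual. Thus
$$f_n=\tfrac12\log(1+uk)-\frac{e^2}{2\sigma^2}\,\frac{uk}{1+uk}.$$
We have $k\to1$ and $z^\top\delta_n\to0$ in every $L^p$ with $p<\infty$. The $C^3[0,u_1]$ norm of $f_n$ is at most $C(1+k)^3(1+e^2)$. Since $\varepsilon$ is independent of $z$ and has six moments, Assumption 1 holds. Also, uniformly on compact sets,
$$R_n(u)\to R(u)=\tfrac12\log(1+u)-\frac{\theta u}{2(1+u)},\qquad R'(u)=\frac{1+u-\theta}{2(1+u)^2}.$$
This gives Assumption 2(i) with $u_*=(\theta-1)_+$.

For $u\ge u_1$ we have $f_n\ge\frac12\log(1+u_1k)-e^2/(2\sigma^2)$. For large fixed $u_1$, this lower bound has bounded variance and mean eventually greater than one. Hence $\inf_{u\ge u_1}l(u)\ge J-O_p(\sqrt J)\ge J/2-O_p(1)$, and Assumption 2(ii) holds.

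If $\theta>1$ then $\Delta_n\to(\theta-1-\log\theta)/2$ and $K_n\sim a\log(n/d)$, which gives (i). If $\theta<1$ then $\gamma_n\to(1-\theta)/2$, which gives (ii). If $\theta=1$ then $h=1/2$ and
$$\gamma_n=\tfrac12\mathbb E\{k(1-e^2/\sigma^2)\}=-\frac{\mathbb E\{k(z^\top\delta_n)^2\}}{2\sigma^2}\sim-\frac{|\delta_n|^2}{2\sigma^2}\sim-\frac d{2n}.$$
Theorem 4 applies with $g=-1/2$. It follows that $\tilde\eta\to1$ and $H_n\sim d^2/(2n^2)$, which gives (iii). ∎
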